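# The Threshold for Fixed Points and Strong Convergence of Asymptotic Nonspreading and Asymptotic TJ Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study asymptotic TJ mappings ($m=1$) and asymptotic nonspreading mappings ($m=2$) on closed convex sets whose coefficients at $x$ differ from the classical ones by at least $\omega(\|x-Tx\|)$. Here $\omega:(0,\infty)\to(0,1/4]$ is nondecreasing and $\omega(t)/t$ is nonincreasing. We first show that $\int_0^1\omega(t)^{-m}dt<\infty$ is necessary and sufficient for all these mappings to have fixed points. It is also necessary and sufficient for strong convergence of the Picard iterates of all those having fixed points. Next, we find the best constant in a global linear error bound for $(\sigma,\tau)$-generalized hybrid mappings with $\sigma+\tau\ge1$ and $0<\sigma-\tau\neq1$. Finally, we characterize the systems of mixed equilibrium problems that admit a global linear error bound.

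## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of a mapping $T:C\to C$. Following Lin, Chuang, and Yu [1], $T$ is an *asymptotic TJ mapping* if
$$2\|Tx-Ty\|^2\le\alpha(x)\|x-y\|^2+\beta(x)\|Tx-y\|^2\quad\forall x,y\in C,\tag{1.1}$$
where $\alpha:C\to[0,2]$, $\beta:C\to[0,k]$, $k<2$, and $\alpha+\beta\le2$. It is *asymptotic nonspreading* if
$$2\|Tx-Ty\|^2\le\alpha(x)\|Tx-y\|^2+\beta(x)\|Ty-x\|^2\quad\forall x,y\in C,\tag{1.2}$$
where $\alpha:C\to[0,2)$, $\beta:C\to[0,k]$, $k<2$, and $0<\alpha+\beta\le2$. The classical coefficients are $(2,0)$ in (1.1), giving nonexpansive mappings, and $(1,1)$ in (1.2), giving nonspreading mappings [2]. The TJ-1 and TJ-2 mappings of Takahashi and Yao [3] correspond to $(1,1)$ in (1.1) and $(4/3,2/3)$ in (1.2).

In 2010, Kocourek, Takahashi, and Yao [4] called $T$ *$(\sigma,\tau)$-generalized hybrid* if
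$$\sigma\|Tx-Ty\|^2+(1-\sigma)\|x-Ty\|^2\le\tau\|Tx-y\|^2+(1-\tau)\|x-y\|^2\quad\forall x,y\in C.\tag{1.3}$$
The case $\sigma-\tau=1$ is that of the $\lambda$-hybrid mappings [5]. The existence theorems in [1, 3, 4] assume a bounded orbit, and the convergence theorems there for the Mann iteration
$$x_{n+1}=a_nx_n+(1-a_n)Tx_n\tag{1.4}$$
and related schemes give weak convergence. For nonexpansive mappings neither restriction can be removed, as translations and the example of Genel and Lindenstrauss [6] show. In 2012, Wangkeeree and Boonman [7] combined two mappings of type (1.1) or (1.2) with a system of mixed equilibrium problems, and again obtained weak convergence.

On the other hand, Suzuki [8] proved asymptotic regularity for a class of mappings similar to the nonspreading ones, and Aoyama [9] treated generalized hybrid mappings with an attractive point by an extension argument. In [9], strong convergence comes from adding an anchor. For (1.4) itself it is usually obtained by assuming compactness or an error bound; see Senter and Dotson [10], Bauschke, Noll, and Phan [11], and, more recently, van Treek et al. [12].

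In this paper we ask what happens when the coefficient functions really differ from the classical ones. Define the *defect* by
$$\varepsilon(x)=2-\alpha(x)\ \text{ for (1.1)},\qquad \varepsilon(x)=1-\min\{\alpha(x),\beta(x)\}\ \text{ for (1.2)}.\tag{1.5}$$
This is the distance, in the maximum norm, from $(\alpha(x),\beta(x))$ to the classical pair. We show that a defect bounded away from zero forces a fixed point and a global linear error bound. We then determine exactly how fast the defect may vanish with $\|x-Tx\|$ before existence and strong convergence are lost (Theorem 3.6). For power laws, the critical exponent is $1$ for (1.1) and $1/2$ for (1.2). For constant coefficients we find the best error bound (Theorem 3.9). In particular, every TJ-2 self-mapping of $C$ has a fixed point, and its iterates converge linearly. No boundedness, compactness, or continuity is assumed.

Sufficiency for (1.1) is elementary. As far as we know, sufficiency for (1.2), both converses, and the general formula of Theorem 3.9 are new.

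## 2. Preliminaries

We write $A=I-T$, $d(x,D)$ for the distance from $x$ to $D$, and $P_D$ for the metric projection. Increasing $k$ if necessary, we assume $k\ge3/2$, and we put $\Lambda=k/(2-k)$.

**Definition 2.1.** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1/4]$ such that $\omega(t)/t$ is nonincreasing. We write $T\in\mathcal T_1(\omega)$ if $T$ satisfies (1.1), and $T\in\mathcal T_2(\omega)$ if $T$ satisfies (1.2), with coefficients for which
$$\varepsilon(x)\ge\omega(\|Ax\|)\quad\forall x\in C\setminus F(T).\tag{2.1}$$

Every modulus is continuous. We use three standard facts.

(P1) A mapping satisfying (1.1), (1.2), or (1.3) is quasi-nonexpansive if it has a fixed point. To see this, substitute the fixed point for $x$ in (1.1) and (1.3), and for $y$ in (1.2). Hence $F(T)$ is closed and convex, and (1.4) gives
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-a_n(1-a_n)\|Ax_n\|^2\quad\forall p\in F(T).\tag{2.2}$$

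(P2) Under (1.1) or (1.2), if $x_n\to p$ and $Ax_n\to0$, then $Tp=p$. Indeed, taking $(x,y)=(p,x_n)$ gives $2\|Ap\|^2\le s\|Ap\|^2$ in the limit, with $s<2$.

(P3) Let $D$ be nonempty and closed, and let $\|x_n-p\|$ be nonincreasing for every $p\in D$. If $\liminf d(x_n,D)=0$, then $x_n\to\bar x\in D$ and $\|x_n-\bar x\|\le2d(x_n,D)$.

**Lemma 2.2.** *Let $\mathcal E$ be a nonempty convex family of continuous convex functions on $C$ with bounded sublevel sets. If each member of $\mathcal E$ is nonpositive at some point of $C$, then all are nonpositive at a common point.*

*Proof.* The sets $\{e\le0\}$ are weakly compact, so it suffices to consider $e_1,\dots,e_n\in\mathcal E$. The function $\max_ie_i$ attains its minimum $\eta$. By the theorem of Fan, Glicksberg, and Hoffman [13] on inconsistent convex inequalities, some convex combination of the $e_i$ is at least $\eta$ on $C$. Hence $\eta\le0$. □

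The next lemma is a variant of the Debrunner–Flor lemma [14].

**Lemma 2.3.** *Let $p_i\in C$, and let $f_i$ be continuous affine functions on $H$ with $f_i(p_j)+f_j(p_i)\ge0$ for all indices $i,j$. For $z\in C$ and $L>0$, there exist $z'\in C$ and $w'\in H$ such that $z-z'=Lw'$ and*
$$f_i(z')+2\langle w',z'-p_i\rangle\ge0\quad\forall i.\tag{2.3}$$

*Proof.* Put $e_i(y)=(2/L)\langle y-z,y-p_i\rangle-f_i(y)$. At $y=\sum\lambda_jp_j$, the convex combination $\sum\lambda_ie_i$ equals $-\sum_{i,j}\lambda_i\lambda_jf_i(p_j)\le0$. Apply Lemma 2.2 to the convex hull of the $e_i$. □

**Theorem 2.4** (Baillon [15]). *There exist a proper lower semicontinuous convex function $\psi:\ell^2\to[0,\infty]$ with $\psi(0)=0$ and a solution $\xi$ of $-\dot\xi\in\partial\psi(\xi)$ on $[0,\infty)$ which does not converge strongly.*

After a shift in time, such a solution is Lipschitz, $\|\xi(s)\|$ is nonincreasing, $\psi(\xi(s))$ is locally absolutely continuous and decreases to $0$, and $\frac{d}{ds}\psi(\xi)=-\|\dot\xi\|^2$ almost everywhere; see [16].

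## 3. Main Results

We begin with four lemmas on an asymptotic nonspreading mapping $T$. For $x\in C$, define the affine function
$$g_x(z)=\|x-z\|^2-\|Tx-z\|^2=2\langle Ax,x-z\rangle-\|Ax\|^2.\tag{3.1}$$
Call $x$ *low* if $\beta(x)\le\alpha(x)$, and *high* otherwise. Put $\theta(x)=\beta(x)/2$ at low points and $\theta(x)=\min\{1-\alpha(x)/2,\,k/2\}$ at high points. Finally, let
$$\gamma(x)=\frac{\theta(x)}{1-\theta(x)},\qquad r(x)=\max\{1,\gamma(x)\}\in[1,\Lambda],\qquad f_x=r(x)g_x.$$

**Lemma 3.1.** *For all $x,y\in C$,*
$$f_x(Ty)+f_y(Tx)\ge0.\tag{3.2}$$
*If $x,y$ are both low or both high, and $\varepsilon(x),\varepsilon(y)\ge\delta$ with $0<\delta\le1/4$, then*
$$(1-\delta)f_x(Ty)+f_y(Tx)\ge0.\tag{3.3}$$

*Proof.* Since $\beta/2\le\theta\le1-\alpha/2$, inequality (1.2) gives $\gamma(x)g_x(Ty)+g_y(Tx)\ge0$. We may also interchange $x$ and $y$. Hence $s\,g_x(Ty)+g_y(Tx)\ge0$ for every real $s$ between $\gamma(x)$ and $1/\gamma(y)$, where $1/0=\infty$.

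The number $r(x)/r(y)$ lies between these two. It equals $1$ if both points are low, $\gamma(x)/\gamma(y)$ if both are high, and one of the endpoints otherwise. This proves (3.2).

If $\varepsilon\ge\delta$, then $\gamma\le1-\delta$ at a low point and $\gamma\ge1/(1-\delta)$ at a high point. So, under the additional hypothesis, $(1-\delta)r(x)/r(y)$ also lies between $\gamma(x)$ and $1/\gamma(y)$. □

Call $(z,w)\in C\times H$ *admissible* if $f_x(z)+2\langle w,z-Tx\rangle\ge0$ for all $x\in C$. By (3.1), an admissible pair satisfies
$$2\langle r(x)Ax-w,\,x-z\rangle\ \ge\ \nu(x)^2-2\|w\|\nu(x),\qquad \nu(x):=\sqrt{r(x)}\,\|Ax\|.\tag{3.4}$$
Taking $x=z$ gives $\|Az\|\le2\|w\|$.

Let $(z,w)$ be admissible and $L>0$. Apply Lemma 2.3 to the pairs $(Tx,f_x)$, $x\in C$, together with the pair $(z,\,2\langle w,z-\cdot\rangle)$. We obtain an admissible pair $(z',w')$ with $z-z'=Lw'$ and $\langle w-w',w'\rangle\ge0$. In particular, $\|w'\|\le\|w\|$. We call it an *$L$-successor* of $(z,w)$.

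**Lemma 3.2.** *Let $0<\delta\le1/4$ and $L=100\Lambda/\delta$. Let $(z',w')$ be an $L$-successor of an admissible pair $(z,w)$. If $\varepsilon\ge\delta$ on the segment $[z,z']$, then $\|w'\|\le(1-1/L)\|w\|$.*

*Proof.* Write $W=\|w\|$ and $W'=\|w'\|$, and suppose that $W'>(1-1/L)W$. Put $e=w'/W'$ and $l=LW'$, so that $LW/2\le l\le LW$. For $t\in\{1/4,1/2,3/4\}$, let
$$y_t=z-tle,\qquad \pi_t=\langle r(y_t)Ay_t,e\rangle,\qquad \nu_t=\nu(y_t).$$
Applying (3.4) to both admissible pairs, we get
$$2tl(W-\pi_t)\ge\nu_t^2-2W\nu_t,\qquad 2(1-t)l(\pi_t-W')\ge\nu_t^2-2W\nu_t.\tag{3.5}$$
Multiply these by $1-t$ and $t$, respectively, and add. This yields $\nu_t^2-2W\nu_t\le l(W-W')/2\le W^2/2$, so $\|Ay_t\|\le\nu_t\le3W$. Since $\nu_t^2-2W\nu_t\ge-W^2$, (3.5) also gives
$$W-5W/L\le\pi_t\le W+4W/L.\tag{3.6}$$

Two of the three points, say $y_s$ and $y_t$ with $s<t$, are both low or both high. From (3.1) and $2\langle u,v\rangle-\|u\|^2\le\|v\|^2$, we have
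$$f_{y_s}(Ty_t)\le2(t-s)l\pi_s+9\Lambda W^2,\qquad f_{y_t}(Ty_s)\le-2(t-s)l\pi_t+9\Lambda W^2.$$
As $2(t-s)l\ge LW/4$, inequality (3.3) implies $\pi_t-(1-\delta)\pi_s\le72\Lambda W/L$. By (3.6), the left side is at least $\delta W-9W/L$. Thus $\delta\le81\Lambda/L<\delta$, a contradiction. □

**Lemma 3.3.** *Let $T\in\mathcal T_2(\omega)$, $x\in C$, and $\rho=\|Ax\|>0$. Then there exists $y\in C$ such that*
$$\|Ay\|\le\frac\rho2,\qquad\|x-y\|\le\frac{3\cdot10^4\Lambda^3\rho}{\omega(\rho/2)^2}.\tag{3.7}$$

*Proof.* Put $\delta=\omega(\rho/2)$, $L=100\Lambda/\delta$, and $B=\{y\in C:\|y-x\|\le3\Lambda L^2\rho\}$. Suppose that $\|Ay\|>\rho/2$ on $B$. Then $\varepsilon\ge\delta$ on $B$.

By (3.2) and Lemma 2.3, there is an admissible pair $(z_0,w_0)$ with $Tx-z_0=w_0$. Testing its admissibility at $x$ gives
$$2\|w_0\|^2\le r(x)\big(2\langle Ax,w_0\rangle+\rho^2\big).$$
Hence $\|w_0\|\le2\Lambda\rho$ and $\|x-z_0\|\le3\Lambda\rho\le\Lambda L^2\rho$.

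Let $(z_{n+1},w_{n+1})$ be an $L$-successor of $(z_n,w_n)$. If $\|w_j\|\le(1-1/L)^j\|w_0\|$ for all $j\le n$, then
$$\sum_{j=0}^n\|z_j-z_{j+1}\|\le L\sum_{j=0}^n\|w_j\|\le2\Lambda L^2\rho.$$
So $[z_n,z_{n+1}]\subset B$, and Lemma 3.2 gives the same bound for $j=n+1$. By induction, all $z_n$ lie in $B$ and $\|Az_n\|\le2\|w_n\|\to0$. This is a contradiction. □

The next proof uses a two-index recursion, as does Suzuki's argument [8]. The weights $r$ allow for variable coefficients.

**Lemma 3.4.** *If $T$ is asymptotic nonspreading and $F(T)\ne\emptyset$, then*
$$\|AT^nx\|^2\le12\Lambda^2n^{-1/2}\,d(x,F(T))^2\quad\forall x\in C,\ n\ge1.\tag{3.8}$$

*Proof.* Let $r_i=r(T^ix)$ and $D(i,j)=\|T^ix-T^jx\|^2\le4d(x,F(T))^2$. By (3.2),
$$(r_i+r_j)D(i+1,j+1)\le r_iD(i,j+1)+r_jD(i+1,j).$$
Consider the Markov chain starting at $(n,n+1)$ which moves from $(i+1,j+1)$ to $(i,j+1)$ with probability $r_i/(r_i+r_j)$, and to $(i+1,j)$ otherwise. It stops when the coordinates agree or the first coordinate is $0$; this happens within a bounded time. Along the chain, $D$ is a submartingale. Thus $D(n,n+1)\le4\kappa\, d(x,F(T))^2$, where $\kappa$ is the probability that the first coordinate reaches $0$.

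Along the same chain, $\Delta(i,j)=\sum_{l=i}^{j-1}1/r_l$ is a nonnegative martingale. Its initial value is at most $1$, and its jumps have size in $[1/\Lambda,1]$. Let $N$ be the first time at which the chain stops or $\Delta\ge\sqrt n$. Then
$$\mathbb P(\Delta_N\ge\sqrt n)\le n^{-1/2},\qquad\Lambda^{-2}\,\mathbb EN\le\mathbb E\Delta_N^2\le2\sqrt n\,\mathbb E\Delta_N\le2\sqrt n.$$
Reaching $0$ takes at least $n$ steps. Therefore $\kappa\le n^{-1/2}+\mathbb P(N\ge n)\le3\Lambda^2n^{-1/2}$. □

The following lemma supplies the counterexamples.

**Lemma 3.5.** *Let $m\in\{1,2\}$, and let $\omega$ be a modulus with $\int_0^1\omega^{-m}=\infty$. There is a continuous increasing bijection $h$ of $[0,\infty)$ with the following property. Let $\psi:H\to[0,\infty]$ be proper, lower semicontinuous, and convex, with*
$$\|\zeta\|\ge\psi(p)\quad\text{whenever }\zeta\in\partial\psi(p).\tag{3.9}$$
*Put $\Phi(s)=\int_0^sh$ and $\varphi=\Phi\circ\psi$. Then $T=(I+\partial\varphi)^{-1}:H\to H$ belongs to $\mathcal T_m(\omega)$.*

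*Proof.* Let $\chi=32(2\omega)^m$. Then $t^2/\chi(t)$ is nondecreasing, and $\int_0^1dt/(2t+\chi(t))=\infty$. For the latter, either $\chi(t)>t$ for all small $t$, or there are $t_j\to0$ with $\chi(t_j)\le t_j$. In the second case each interval $[t_j/2,t_j]$ contributes at least $1/6$.

Since $\chi$ is bounded, we can define an increasing bijection $\ell$ of $(0,\infty)$, and then $h$, by
$$\int_1^{\ell(s)}\frac{dt}{2t+\chi(t)}=\log s,\qquad h(s)=\frac{\ell(s)}s,\qquad h(0)=0.$$
Differentiation gives
$$\frac{sh'(s)}{h(s)}=1+\frac{\chi(\ell(s))}{\ell(s)}.\tag{3.10}$$
Thus $h(s)/s$ is increasing, and $h$ is a continuous increasing bijection of $[0,\infty)$.

Fix $x\notin F(T)$ and $y\in H$. Put $u=Ax\in\partial\varphi(Tx)$, $v=Ay\in\partial\varphi(Ty)$, $w=Tx-Ty$, and $\delta=2\omega(\|u\|)\le1/2$. We claim that
$$2\langle w,v-(1-\delta)u\rangle\le(1-\delta)\delta^{2-m}\|u\|^2.\tag{3.11}$$

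Let $P=\psi(Tx)$. If $P=0$, the subgradient inequalities bound the left side by $-2\delta\varphi(Ty)\le0$. So let $P>0$. For $q\in\operatorname{dom}\psi$ and $0<t\le1$, convexity gives
$$t\langle u,q-Tx\rangle\le\Phi\big(P+t(\psi(q)-P)\big)-\Phi(P).$$
Dividing by $t$ and letting $t\to0$ shows that $u/h(P)\in\partial\psi(Tx)$. Hence $\|u\|\ge\ell(P)$ by (3.9). Define $P'$ by $h(P')=(1-\delta)h(P)$. The subgradient inequalities for $v$ and for $u/h(P)$ give
$$\langle w,v-(1-\delta)u\rangle\le\int_{\psi(Ty)}^P\big(h(s)-(1-\delta)h(P)\big)\,ds\le\delta h(P)(P-P').\tag{3.12}$$

Since $h(s)/s$ is increasing, $P'\ge(1-\delta)P$, and so $\ell(P')\ge\ell(P)/4$. For $s\in[P',P]$, the monotonicity of $t^2/\chi(t)$ now gives $\chi(\ell(s))/\ell(s)\ge\chi(\ell(P))/(4\ell(P))$. By (3.10),
$$2\delta\ge\log\frac1{1-\delta}=\int_{P'}^P\frac{h'}h\ge\frac{P-P'}P\cdot\frac{\chi(\ell(P))}{4\ell(P)}.$$
Therefore the right side of (3.12) is at most
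$$\frac{8\delta^2\ell(P)^2}{\chi(\ell(P))}\le\frac{8\delta^2\|u\|^2}{\chi(\|u\|)}=\frac14\delta^{2-m}\|u\|^2.$$
This proves (3.11).

If $m=1$, then (3.11) and $(1-\delta)\|u-v\|^2+\delta\|v\|^2\ge\delta(1-\delta)\|u\|^2$ give
$$(1-\delta)\|x-y\|^2+\delta\|Tx-y\|^2-\|w\|^2=(1-\delta)\|u-v\|^2+\delta\|v\|^2-2\langle w,v-(1-\delta)u\rangle\ge0.$$
This is (1.1) with $\beta(x)=2\delta$ and $\varepsilon(x)=2\delta$. If $m=2$, then
$$(1-\delta)g_x(Ty)+g_y(Tx)=(1-\delta)\|u\|^2+\|v\|^2-2\langle w,v-(1-\delta)u\rangle\ge0.$$
This is (1.2) with $\alpha(x)=2/(2-\delta)$, $\beta(x)=2-\alpha(x)$, and $\varepsilon(x)=\delta/(2-\delta)\ge\delta/2$. At fixed points we use the classical coefficients, which is possible because $T$ is firmly nonexpansive. □

**Theorem 3.6.** *Let $\omega$ be a modulus, let $m\in\{1,2\}$, and let $\{a_n\}\subset[0,1]$ satisfy $\sum a_n(1-a_n)=\infty$. The following are equivalent, where $T$ ranges over self-mappings of nonempty closed convex subsets of real Hilbert spaces:*

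(i) $\int_0^1\omega(t)^{-m}\,dt<\infty$;

(ii) *every $T\in\mathcal T_m(\omega)$ has a fixed point;*

(iii) *for every $T\in\mathcal T_m(\omega)$ with $F(T)\neq\emptyset$, all sequences $\{T^nx\}$ converge strongly;*

(iv) *for every $T\in\mathcal T_m(\omega)$ with $F(T)\neq\emptyset$, all sequences (1.4) converge strongly.*

*In this case the limits are fixed points, and*
$$d(x,F(T))\le M_m\int_0^{\|x-Tx\|}\frac{dt}{\omega(t)^m}\quad\forall x\in C,\tag{3.13}$$
*where $M_1=4$ and $M_2=12\cdot10^4\Lambda^3$.*

*Proof.* Assume (i). We construct $x_0=x,x_1,x_2,\dots$, write $\rho_j=\|Ax_j\|$, and stop if $\rho_j=0$.

For $m=1$, take $x_{j+1}=Tx_j$. Putting $(x,y)=(x_j,Tx_j)$ in (1.1) gives $\rho_{j+1}\le(1-\omega(\rho_j)/4)\rho_j$. Hence
$$\|x_j-x_{j+1}\|=\rho_j\le4\int_{\rho_{j+1}}^{\rho_j}\frac{dt}{\omega(t)}.$$
For $m=2$, obtain $x_{j+1}$ from $x_j$ by Lemma 3.3. Then $\rho_{j+1}\le\rho_j/2$ and
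$$\|x_j-x_{j+1}\|\le M_2\int_{\rho_j/4}^{\rho_j/2}\frac{dt}{\omega(t)^2}.$$
In both cases the intervals of integration do not overlap. So $\{x_j\}$ converges and $\rho_j\to0$. By (P2), we obtain (ii) and (3.13).

For $m=1$, (iii) has just been proved. For $m=2$, it follows from Lemma 3.4, (3.13), and (P3). For the sequence (1.4), inequality (2.2) gives $\liminf\|Ax_n\|=0$, so (iv) follows from (3.13) and (P3).

Now suppose that (i) fails. Apply Lemma 3.5 with $H=\mathbb R$ and $\psi(p)=e^p$. The function $\varphi$ has no minimizer, so $T$ has no fixed point, and (ii) fails.

To disprove (iii) and (iv), take $\psi$ and $\xi$ from Theorem 2.4. The idea of transferring Baillon's example to proximal iterations is due to Güler [17]. Replacing $\psi$ by $R^{-2}\psi(R\,\cdot)$ and $\xi$ by $\xi/R$, we may assume that $\xi$ stays in the closed unit ball. Redefine $\psi$ to be $+\infty$ outside this ball. Then $\xi$ is still a solution, and (3.9) holds because $\psi(p)\le\langle\zeta,p\rangle\le\|\zeta\|$. Let $T\in\mathcal T_m(\omega)$ be given by Lemma 3.5. Note that $T0=0$.

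Since $\xi$ does not converge, $\psi(\xi(s))>0$ for all $s$, and
$$3\epsilon:=\limsup_{s,s'\to\infty}\|\xi(s)-\xi(s')\|>0.$$
Choose $s_0$ with $\Phi(\psi(\xi(s_0)))\le2\epsilon^2$. Let $s(t)$ solve $\dot s=h(\psi(\xi(s)))$, $s(0)=s_0$. The right side is continuous, positive, and bounded, so $s(t)$ increases to infinity. Put $\eta(t)=\xi(s(t))$ and $v=-\dot\eta$. Almost everywhere, $v\in h(\psi(\eta))\partial\psi(\eta)\subset\partial\varphi(\eta)$. Moreover,
$$\int_0^\infty\|v\|^2dt=\int_{s_0}^\infty h(\psi(\xi))\|\dot\xi\|^2ds=\Phi(\psi(\xi(s_0)))\le2\epsilon^2.\tag{3.14}$$

Consider (1.4) with $x_1=\xi(s_0)$ and *any* $\{a_n\}\subset[0,1]$ with $\sum(1-a_n)=\infty$. This includes $a_n\equiv0$. Let $t_1=0$, $t_{n+1}=t_n+1-a_n$, and $u_n=Ax_n\in\partial\varphi(Tx_n)$. On $[t_n,t_{n+1}]$, put $z(t)=x_n-(t-t_n)u_n$. Then $Tx_n=z(t)-\kappa u_n$, where $\kappa=1-(t-t_n)\in[0,1]$. The monotonicity of $\partial\varphi$ gives, almost everywhere,
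$$\frac d{dt}\|z-\eta\|^2=-2\langle z-\eta,u_n-v\rangle\le-2\kappa\langle u_n,u_n-v\rangle\le\frac12\|v\|^2.$$
By (3.14), $\|z(t)-\eta(t)\|\le\epsilon$ for all $t$. If $\{x_n\}$ converged strongly, so would $z(t)$, and we would get $3\epsilon\le2\epsilon$. Hence (iii) and (iv) fail. □

Taking a power for $\omega$, we obtain the critical exponents.

**Corollary 3.7.** *Let $\omega(t)=\min\{t^s,1/4\}$ with $0<s\le1$. Each of (ii)–(iv) holds for asymptotic TJ mappings exactly when $s<1$, and for asymptotic nonspreading mappings exactly when $s<1/2$.*

Taking $\omega$ constant, we obtain linear convergence.

**Corollary 3.8.** *Let $T:C\to C$ be asymptotic TJ ($m=1$) or asymptotic nonspreading ($m=2$), with $\varepsilon\ge\delta$ on $C\setminus F(T)$ for some $\delta\in(0,1/4]$. Then $F(T)\ne\emptyset$ and*
$$d(x,F(T))\le M_m\delta^{-m}\|x-Tx\|\quad\forall x\in C.\tag{3.15}$$
*The Picard iterates, and the iterates (1.4) with $\{a_n\}\subset[a,b]\subset(0,1)$, converge R-linearly to fixed points.*

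*Proof.* Inequality (3.15) is (3.13). Together with (2.2), it shows that each step of (1.4) multiplies the distance to $F(T)$ by at most a fixed factor less than $1$. For $m=1$, the Picard residuals decrease geometrically. For $m=2$, (3.8) and (3.15) give an $N$ such that $d(T^Nx,F(T))\le d(x,F(T))/2$ for all $x$. Apply (P3). □

We have not optimized $M_2$. For constant coefficients, a different argument gives the exact constant. The assumption $\sigma+\tau\ge1$ below loses nothing, since otherwise $x=y$ in (1.3) forces $T=I$.

**Theorem 3.9.** *Let $\sigma+\tau\ge1$ and $c:=\sigma-\tau>0$, $c\ne1$. Every $(\sigma,\tau)$-generalized hybrid mapping $T:C\to C$ has a fixed point, and*
$$d(x,F(T))\le K\|x-Tx\|\quad\forall x\in C,\qquad K=\frac{\sigma-\sqrt c}{(1-\sqrt c)^2}.\tag{3.16}$$
*For each such $(\sigma,\tau)$, the constant $K$ is the best possible. For $c=1$, there are $(\sigma,\tau)$-generalized hybrid mappings without fixed points.*

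*Proof.* For $x,x',y,y'\in H$, put $u=x-x'$, $v=y-y'$, and
$$\begin{aligned}Q(x,x';y,y')&=\sigma\|x'-y'\|^2+(1-\sigma)\|x-y'\|^2-\tau\|x'-y\|^2-(1-\tau)\|x-y\|^2\\&=2\langle x-y,v-cu\rangle+c\|u\|^2+\|v\|^2-2\sigma\langle u,v\rangle.\end{aligned}\tag{3.17}$$
Then (1.3) says that $Q(x,Tx;y,Ty)\le0$. Interchanging $x$ and $y$ and dividing by $c$ replaces $(c,\sigma)$ by $(1/c,\sigma/c)$. This preserves both $K$ and the condition $\sigma+\tau\ge1$, so we may assume $c<1$. Note that
$$K=\frac12+\frac{\sigma+\tau-1}{2(1-\sqrt c)^2}\ge\frac12.$$

Since $T$ need not be continuous, we enlarge its graph. Let $\mathcal Q$ be the set of functions
$$q(y,y')=s\big(\|y'-b'\|^2-\|y-b\|^2\big)+t\qquad(s>0,\ b,b'\in H,\ t\in\mathbb R)$$
such that $q(y,Ty)\le0$ for all $y\in C$. This set is convex. Let $\Gamma$ be the set of points of $C\times C$ at which all $q\in\mathcal Q$ are nonpositive. It is closed and contains the graph of $T$.

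The first line of (3.17) shows that $Q$ has the above form in its first pair of variables, with $s=c$, and in its second pair, with $s=1$. Thus $Q(\cdot,\cdot;y,Ty)\in\mathcal Q$ for each $y\in C$. It follows that $Q(x,x';\cdot,\cdot)\in\mathcal Q$ for each $(x,x')\in\Gamma$. Consequently,
$$Q\le0\quad\text{on }\Gamma\times\Gamma.\tag{3.18}$$

Put $L=K(1-\sqrt c)/\sqrt c$, and let $(x,x')\in\Gamma$. For $y'\in C$, set $y=(x+Ly')/(1+L)\in C$. For each $q\in\mathcal Q$, the function $y'\mapsto q(y,y')$ is a coercive convex quadratic. It is nonpositive at $y'=TP_Cb$, because $\|y-b\|\ge\|P_Cb-b\|$ implies
$$q(y,TP_Cb)\le q(P_Cb,TP_Cb)\le0.$$
By Lemma 2.2, there exists $(y,y')\in\Gamma$ with $x-y=Lv$. Since $cL+\sigma=\sqrt c\,(L+1)$, (3.17) and (3.18) give
$$0\ge(2L+1)\|v\|^2-2\sqrt c\,(L+1)\langle u,v\rangle+c\|u\|^2\ge\big(\|v\|-\sqrt c\|u\|\big)\big((2L+1)\|v\|-\sqrt c\|u\|\big).$$
Hence $\|v\|\le\sqrt c\,\|u\|$.

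Starting from $(x,Tx)$ and repeating this step, we obtain $(x_n,x_n')\in\Gamma$ with
$$\|x_n-x_n'\|\le c^{n/2}\|Ax\|,\qquad\|x_n-x_{n+1}\|\le Lc^{(n+1)/2}\|Ax\|.$$
These pairs converge to some $(p,p)\in\Gamma$, and $\|x-p\|\le L\sqrt c\,\|Ax\|/(1-\sqrt c)=K\|Ax\|$. By (3.18), $\|p-Tp\|^2=Q(p,p;p,Tp)\le0$. This proves (3.16).

For $T=(1-1/K)I$ on $H$, we have $x-y=K(u-v)$, and (3.17) becomes $Q=-(2K-1)\|\sqrt c\,u-v\|^2\le0$. Equality holds in (3.16) for this mapping. Finally, if $c=1$, every translation satisfies $Q=(1-\sigma-\tau)\|u\|^2\le0$. □

Setting $(\sigma,\tau)=(1,1/2)$ and $(3/2,1)$, and using Corollary 3.8, we obtain the following result.

**Corollary 3.10.** *Every TJ-1 or TJ-2 mapping $T:C\to C$ has a fixed point, and its Picard iterates converge R-linearly. The best constants in $d(x,F(T))\le K\|x-Tx\|$ are $2+\sqrt2$ for TJ-1 mappings and $5+3\sqrt2$ for TJ-2 mappings.*

**Remark 3.11.** The coefficients $(2-\delta,\delta)$ in (1.1) correspond to $(\sigma,\tau)=(1,\delta/2)$, for which $K\sim4/\delta$ as $\delta\to0$. The coefficients $(1+\delta,1-\delta)$ in (1.2) correspond to $(2/(1+\delta),1)$, for which $K\sim\delta^{-2}$. So both exponents in (3.15), and the constant $M_1$, are optimal.

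## 4. Applications

We now return to the system of mixed equilibrium problems of [7, 18]. Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $F_1,F_2:C\times C\to\mathbb R$ be monotone, zero on the diagonal, weakly upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. Given $\lambda,\mu>0$, the problem is to find $(x,y)\in C\times C$ such that, for all $z\in C$,
$$\begin{aligned}F_1(x,z)+\varphi(z)-\varphi(x)+\tfrac1\lambda\langle x-y,z-x\rangle&\ge0,\\F_2(y,z)+\varphi(z)-\varphi(y)+\tfrac1\mu\langle y-x,z-y\rangle&\ge0.\end{aligned}\tag{4.1}$$
By [7, Lemmas 2.5 and 3.1], these inequalities read $x=S_{1,\lambda}y$ and $y=S_{2,\mu}x$, with firmly nonexpansive resolvents $S_{1,\lambda}$ and $S_{2,\mu}$. Put $G=S_{1,\lambda}S_{2,\mu}:C\to C$ and $\Omega=F(G)$. Using firm nonexpansiveness twice, we get
$$\|Gx-Gy\|^2\le\|x-y\|^2-\tfrac12\|(x-Gx)-(y-Gy)\|^2.\tag{4.2}$$

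Say that $T$ has a *linear error bound* if $F(T)\ne\emptyset$ and $d(x,F(T))\le K\|x-Tx\|$ on $C$ for some $K$. For $G$ and for the resolvents, this property is equivalent to a two-point inequality that does not mention the solution set.

**Theorem 4.1.** (a) *The mapping $G$ has a linear error bound if and only if it is $(3\tau,\tau)$-generalized hybrid for some $\tau\in[1/4,1/2)$.*

(b) *A firmly nonexpansive mapping $S:C\to C$ has a linear error bound if and only if it is asymptotic nonspreading with defect bounded away from zero.*

*Proof.* Sufficiency follows from Theorem 3.9 and Corollary 3.8. Conversely, let $T$ be $G$ or $S$, with error bound constant $K\ge1/2$. Put $u=Ax$, $v=Ay$, and $p=P_{F(T)}x$. From $\|Ty-p\|\le\|y-p\|$ we get $2\langle p-y,v\rangle+\|v\|^2\le0$. Hence
$$2\langle x-y,v\rangle+\|v\|^2\le2K\|u\|\|v\|.\tag{4.3}$$

(a) Inequality (4.2) implies
$$2\langle x-y,v-u\rangle+\|u\|^2+\|v\|^2-3\langle u,v\rangle\le-\|u\|\|v\|.$$
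Add $c=2K/(2K+1)$ times this inequality to $1-c$ times (4.3). The right sides cancel, and the left side is (3.17) with $\sigma=3c/2$ and $\tau=c/2$.

(b) Firm nonexpansiveness and (4.3) give, respectively,
$$\begin{aligned}2\langle x-y,v-u\rangle+\|u\|^2+\|v\|^2-4\langle u,v\rangle&\le-2\|u\|\|v\|,\\2\langle x-y,v\rangle+\|v\|^2-2\langle u,v\rangle&\le2(K+1)\|u\|\|v\|.\end{aligned}$$
Combining them with weights $c=(K+1)/(K+2)$ and $1-c$ gives (1.3) with $(\sigma,\tau)=(1+c,1)$. This is (1.2) with constant defect $1/(2K+3)$. □

Finally, consider the scheme of Wangkeeree and Boonman [7],
$$y_n=Gx_n,\qquad x_{n+1}=a_nx_n+(1-a_n)\big(b_nT_1y_n+(1-b_n)T_2y_n\big),\tag{4.4}$$
with $\{a_n\},\{b_n\}\subset[a,b]\subset(0,1)$. The argument below is of the type used in [11]. The new point is that Corollary 3.8 removes the need for a regularity assumption on $T_1$ and $T_2$.

**Theorem 4.2.** *Let each of $T_1,T_2:C\to C$ be asymptotic TJ or asymptotic nonspreading, with defect bounded away from zero. Suppose that $\mathcal F=F(T_1)\cap F(T_2)\cap\Omega\ne\emptyset$, and put*
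$$R(x)=d(x,F(T_1))+d(x,F(T_2))+\|x-Gx\|.$$
*Then the following hold for (4.4).*

(i) *If the bounded subsets of $F(T_1)$, or those of $F(T_2)$, are relatively compact, then $\{x_n\}$ converges strongly to a point of $\mathcal F$.*

(ii) *There exists $q<1$ with $d(x_{n+1},\mathcal F)\le q\,d(x_n,\mathcal F)$ for all $n$ and all $x_1\in C$ if and only if $d(\cdot,\mathcal F)\le\kappa R$ on $C$ for some $\kappa>0$. In this case $\{x_n\}$ converges R-linearly.*

*Proof.* The weights of $x_n$, $T_1y_n$, and $T_2y_n$ in (4.4) are at least $\eta=\min\{a,1-b\}^2$. For $p\in\mathcal F$, the identity for the squared norm of a convex combination, (P1), and (4.2) give
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\eta^2\Big(\|x_n-y_n\|^2+\sum_{i=1}^2\|x_n-T_iy_n\|^2\Big).$$
By Corollary 3.8, there is a constant $K$ such that
$$d(x_n,F(T_i))\le\|x_n-y_n\|+K\|y_n-T_iy_n\|\le(1+K)\|x_n-y_n\|+K\|x_n-T_iy_n\|.$$
Hence, for some $\eta_1>0$ independent of $n$, $x_1$, and $p$,
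$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\eta_1R(x_n)^2.\tag{4.5}$$
In particular, $R(x_n)\to0$. Under the hypothesis of (i), $\{x_n\}$ therefore has a strong cluster point. It lies in $\mathcal F$ because $R$ is continuous, and (P3) applies.

Sufficiency in (ii) follows from (4.5) with $p=P_{\mathcal F}x_n$, and (P3) gives the rate. For necessity, let $p_i=P_{F(T_i)}x_1$. Then
$$\|x_1-T_iy_1\|\le\|x_1-p_i\|+\|y_1-p_i\|\le2R(x_1).$$
Thus $(1-q)\,d(x_1,\mathcal F)\le\|x_1-x_2\|\le2R(x_1)$ for every $x_1\in C$. □
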